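# Odd Periods and Multiple Patrollers in the Periodic Patrolling Game with Attacks of Duration Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpern, Lidbetter and Papadaki (2017) solved the periodic patrolling game with attack duration two on every graph, provided that the period $T$ is even and there is one Patroller. Keeping the duration at two, we remove each proviso in turn. For one Patroller and odd $T$, we give a formula for the value on all bipartite graphs, identify exactly which other graphs obey it, and solve the game on every graph in time polynomial in the number of nodes and $\log T$. For even $T$, we give a formula for the value on every graph with any number of Patrollers. When both provisos are dropped, computing the value is NP-hard for each fixed odd $T\ge3$. On the line, however, we find the value explicitly for all periods and all numbers of Patrollers.

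## 1 Introduction

In the periodic patrolling game of Alpern, Morton and Papadaki (2011), a Patroller repeats a closed walk of length $T$ on a graph with $n$ nodes, while an Attacker tries to spend $m$ consecutive time units undisturbed at one node. Throughout this paper $m=2$.

This case was studied by Alpern, Lidbetter and Papadaki (2017), referred to below as ALP. Their Theorem 5 says that for even $T$ the value is $1/\hat\mu$, where $\hat\mu$ is the fractional covering number. The Patroller simply oscillates on a random edge. An odd period forces him either to pause or to go round an odd cycle. For odd $T$, ALP obtained general bounds, and exact values for lines and for bipartite graphs with a perfect matching.

Our first results cover odd periods on all graphs, with one Patroller. Write $\Gamma(S)$ for the set of nodes that have a neighbor in $S$. We show that the value $V$ satisfies
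$$V\ \ge\ \frac{2T-1}{nT+\max_S\big((T-1)|S|-T|\Gamma(S)|\big)}.$$
Equality holds exactly when a certain subgraph, the core, has no odd cycle of length at most $T$ (Theorem 4). This includes all trees and grids. On the remaining graphs, one further kind of patrol suffices and the game can be solved in polynomial time (Theorem 5). We also characterize the graphs on which ALP's value $1/\hat\mu$ persists for large odd periods (Theorem 6).

We then allow $k$ Patrollers. Theorem 7 gives the value on the line for all $n$, $T$ and $k$, settling the range that ALP left open, namely $T$ odd and $k>n/2$. Theorem 12 extends their even-period theorem to every $k$ on every graph. By Theorem 14, no odd period admits a polynomial-time solution for all graphs and all $k$, unless P = NP.

Sections 2 and 3 describe earlier work and the model. Section 4 treats one Patroller on general graphs, Section 5 treats several on the line, and Section 6 treats several on general graphs. Section 7 lists what remains open.

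## 2 Literature review

Papadaki et al. (2016) solved the non-periodic game on the line for every attack duration. For the periodic game, the closest work is ALP, from which we take biased oscillations and the uniform attack. They also treated several Patrollers on the line when $T$ is even or $k\le n/2$. All our references to ALP, including the correction of two numerical examples in Section 5.3, are to the arXiv text.

With even $T$, the $k$-Patroller game reduces to a static game in which a defender chooses $k$ edges. Korzhyk et al. (2010) showed that such games can be solved in polynomial time. Fang et al. (2014) studied the closely related least core of threshold matching games. Our contribution in this case is an explicit formula for every graph and every $k$. Its proof builds random matchings from the Gallai–Edmonds decomposition, as do Roth et al. (2005) and García-Soriano and Bonchi (2020).

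Three other ideas are borrowed. Our three-valued weightings and core are modeled on the treatment of fractional independent sets by Nemhauser and Trotter (1975). The rounding in Section 5.2 is the systematic sampling of Madow (1949). Lemma 11 is the classical alternating-path argument for equalizing the sizes of matchings.

## 3 Formal Definition of the Game

Let $Q=(N,E)$ be a simple graph with $n$ nodes, and let $T\ge2$. A *patrol* is a map $w:\mathbb Z_T\to N$ such that $w(t)$ and $w(t+1)$ are always equal (a *pause*) or adjacent. The set $w[t]=\{w(t),w(t+1)\}$ is its *step* at time $t$. An *attack* is a pair $(i,t)\in N\times\mathbb Z_T$, and $w$ *intercepts* it if $i\in w[t]$.

A team of $k\ge1$ Patrollers chooses $k$ patrols, randomizing jointly, and wins if one of them intercepts the attack. The value $V^{(k)}$ is the winning probability under optimal play. We write $V=V(Q)=V^{(1)}$.

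The team can shift all its patrols by a common uniformly random time. To guarantee $v$, it therefore suffices to intercept, in expectation, at least $vT$ of the $T$ attacks at each node. We use this without comment.

For node weights $y\ge0$, put $y(X)=\sum_{i\in X}y_i$. Call $y$ *admissible* if every patrol $w$ satisfies
$$\sum_{t\in\mathbb Z_T}y(w[t])\le T.\tag{1}$$

**Lemma 1.** *We have $1/V=\max\{y(N):y\text{ admissible}\}$. Optimal primal and dual solutions of this linear program, normalized and combined with a uniformly random time, are optimal strategies for the Attacker and the Patroller.*

**Proof.** Consider the matrix game of patrols against nodes with payoff $|\{t:i\in w[t]\}|/T$. Adding a uniformly random time turns a strategy of either player into a strategy of the patrolling game with the same guarantee. The stated program is the usual one for this matrix game. ∎

## 4 General Graphs

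In this section there is one Patroller, $T\ge3$ is odd, and $c=T/(2T-1)$. Note that $1/2<c<1$.

### 4.1 Patrols that pause

A *stationary patrol* remains at one node. The *biased oscillation* $i,j,i,\dots,j,i$ on an edge pauses once, at $i$. It intercepts $T$ attacks at $i$ and $T-1$ at $j$. These two kinds of patrol define the polytope
$$P(Q)=\{y\in[0,1]^N:\ Ty_i+(T-1)y_j\le T\text{ for all ordered adjacent pairs }(i,j)\},$$
which contains every admissible weighting.

Call a weighting *basic* if its values lie in $\{0,c,1\}$ and every neighbor of a node of weight $1$ has weight $0$. Basic weightings belong to $P(Q)$.

**Lemma 2.** *Every $y\in P(Q)$ is a convex combination of basic weightings.*

**Proof.** For $s\in(0,1)$, define
$$y^s_i=\begin{cases}1&\text{if }y_i>c+s(1-c),\\ 0&\text{if }y_i<c(1-s),\\ c&\text{otherwise.}\end{cases}$$
Then $\int_0^1y_i^s\,ds=y_i$. Moreover,
$$T\big(c+s(1-c)\big)+(T-1)c(1-s)=T.$$
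So $y_i^s=1$ forces $y_j^s=0$ at every neighbor $j$ of $i$, and $y^s$ is basic. ∎

The next lemma shows that a patrol which pauses, however far it travels, imposes no further constraint on the Attacker.

**Lemma 3.** *Let $y\in P(Q)$. Then (1) holds for every patrol that pauses or visits a node of weight $0$.*

**Proof.** A node of weight $0$ has weight $0$ in every $y^s$, so we may assume that $y$ is basic. Let $R$ be the set of nodes of weight $c$. Every step weighs at most $1$, except that a step along an edge inside $R$ weighs $2c$. If the patrol has no such step, we are done.

Otherwise the patrol visits $R$. If it leaves $R$, it does so by moving to a node of weight $0$. If it never leaves $R$, then by hypothesis it pauses in $R$. In both cases some step weighs $c$, so the total is at most $2c(T-1)+c=T$. ∎

### 4.2 A formula for odd periods $T$

For $S\subseteq N$, define
$$f(S)=(T-1)|S|-T|\Gamma(S)|,\qquad \delta=\max_S f(S)\ge0.$$
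Every maximizer is an independent set. Indeed, if $D=S\cap\Gamma(S)$, then $S\setminus D$ has no neighbor in $D$, so $f(S\setminus D)\ge f(S)+|D|$.

Since $|\Gamma(\cdot)|$ is submodular, the union of two maximizers is a maximizer. Let $S^*$ be the largest one. The *core* $Q^*$ is the graph obtained by deleting $S^*\cup\Gamma(S^*)$, and $n^*$ is its number of nodes. If the core is empty, we read $1/V(Q^*)$ as $0$.

**Theorem 4.** *Let $Q$ be any graph and let $T\ge3$ be odd.*

*(a) We have $1/V=|S^*|+1/V(Q^*)$.*

*(b) We have*
$$V\ge\frac{2T-1}{nT+\delta},\tag{2}$$
*with equality if and only if $Q^*$ has no odd cycle of length at most $T$. In particular, equality holds for every bipartite graph.*

*(c) When equality holds, the Patroller has an optimal mixture of stationary patrols and biased oscillations. It is then optimal to attack at a uniformly random time, choosing nodes with relative weights $2T-1$ on $S^*$, $T$ on the core and $0$ elsewhere.*

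**Proof.** (a) Extend an admissible weighting of $Q^*$ by $1$ on $S^*$ and $0$ on $\Gamma(S^*)$. The extension lies in $P(Q)$, because each edge outside the core has an endpoint of weight $0$. A patrol not contained in the core either visits $\Gamma(S^*)$ or is stationary in $S^*$. By Lemma 3 the extension is admissible, so $1/V\ge|S^*|+1/V(Q^*)$.

For the converse, let $B\subseteq\Gamma(S^*)$. Deleting $\Gamma(B)\cap S^*$ from $S^*$ removes $B$ from its neighborhood and cannot increase $f$. Hence
$$T|B|\le(T-1)|\Gamma(B)\cap S^*|.$$
By the weighted form of Hall's theorem, there are numbers $x_{ij}\ge0$ on the edges from $i\in S^*$ to $j\in\Gamma(S^*)$ with $\sum_jx_{ij}\le1$ and $\sum_ix_{ij}=T/(T-1)$. Every admissible $y$ therefore satisfies
$$y\big(S^*\cup\Gamma(S^*)\big)=\sum_{i,j}x_{ij}\Big(y_i+\frac{T-1}{T}y_j\Big)+\sum_{i\in S^*}\Big(1-\sum_jx_{ij}\Big)y_i\le|S^*|.$$
The restriction of $y$ to the core is admissible there, and (a) follows.

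(b) Suppose a basic weighting equals $1$ on $S$, $0$ on $Z\supseteq\Gamma(S)$ and $c$ elsewhere. Its total is
$$\frac{nT+(T-1)|S|-T|Z|}{2T-1}.\tag{3}$$
By Lemma 2, it follows that
$$\max_{y\in P(Q)}y(N)=\frac{nT+\delta}{2T-1}=|S^*|+cn^*.\tag{4}$$
This gives (2). By (a), equality holds if and only if $1/V(Q^*)=cn^*$.

For a nonempty set $A$ of core nodes, the value of $f$ computed in $Q^*$ is $f(S^*\cup A)-f(S^*)$. This is negative, as $S^*$ is the largest maximizer. By (3) and Lemma 2, the constant weighting $c$ is the only point of $P(Q^*)$ with total at least $cn^*$.

So equality holds if and only if the constant weighting $c$ is admissible on $Q^*$. Patrols that pause satisfy (1) by Lemma 3, whereas a patrol without pauses weighs $2cT>T$. A patrol without pauses exists in $Q^*$ precisely when $Q^*$ has an odd cycle of length at most $T$.

(c) The stated attack is proportional to the extension, as in (a), of the constant weighting $c$. By (4), the game in which the Patroller uses only stationary patrols and biased oscillations already has value $(2T-1)/(nT+\delta)$. ∎

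On the line, an independent set satisfies $|\Gamma(S)|\ge|S|$ unless $n$ is odd and $S$ consists of all the odd nodes. Thus $\delta=0$ for even $n$, and $\delta=\max\{0,T-(n+1)/2\}$ for odd $n$. This recovers all three odd-period cases of ALP.

For a new example, take $T=3$ and the tree with edges $13,23,34,45$. The bounds of ALP give $5/18\le V\le1/3$. Here $S^*=\{1,2\}$ and $\delta=1$, so $V=5/16$. The attack probabilities are $(5,5,0,3,3)/16$, a strategy that is neither uniform nor supported on an independent set.

### 4.3 Graphs with short odd cycles

A *circuit patrol* starts at a node $i$ and follows a closed walk without pauses, of odd length $\ell\le\min\{T,2n-1\}$. It then spends the remaining $T-\ell$ steps oscillating on one edge at $i$. It is specified by the short walk and the edge.

**Theorem 5.** *For every graph and every odd $T\ge3$, the Patroller has an optimal mixture of stationary patrols, biased oscillations and circuit patrols, with a random time shift. The value and optimal strategies for both players can be computed in time polynomial in $n$ and $\log T$.*

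**Proof.** Suppose that $y\in P(Q)$ satisfies (1) for all circuit patrols. We claim that $y$ is admissible. By Lemma 3, we need only consider a patrol $w$ without pauses.

Let $ij$ be a heaviest step of $w$, and write $w$ as a walk of length $T$ from $i$ to $i$. Whenever a node occurs at two positions of equal parity, delete the portion between them. This process ends with a closed walk at $i$ of odd length $\ell\le2n-1$. Replace the $T-\ell$ deleted steps by an oscillation on $ij$. The resulting circuit patrol weighs at least as much as $w$, which proves the claim.

The three kinds of patrol thus define the whole linear program of Lemma 1, and duality gives the first assertion.

For each $i$ and each $\ell\le 2n-1$, dynamic programming finds a heaviest closed walk of length $\ell$ at $i$ without pauses. Trying each edge at $i$, we can find a violated constraint in polynomial time if there is one. All coefficients are integers between $0$ and $T$. For a bounded rational polyhedron, polynomial-time separation yields optimal primal and dual solutions in polynomial time (Grötschel et al., 1988, Chapter 6). ∎

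### 4.4 When an odd period costs nothing

Add a loop at every node, and regard a pause as a step along the loop. A *cover* gives nonnegative weights to edges and loops so that each node is incident to weight at least $1$, with loops counted once. Let $\hat\mu$ be the minimum total weight of a cover. When $Q$ has no isolated nodes, this is the fractional covering number used by ALP.

Let $Q^\circ$ be the graph on $N$ whose edges and loops are those with positive weight in some minimum cover. A loop counts as an odd cycle.

**Theorem 6.** *If some component of $Q^\circ$ has no odd cycle, then $V<1/\hat\mu$ for every odd $T$. Otherwise $V=1/\hat\mu$ for every odd $T\ge4n^2$.*

**Proof.** Fix an optimal Patroller strategy. Give each edge or loop its expected number of steps, divided by $TV$. This is a cover of total weight $1/V$, so $V\le1/\hat\mu$.

If equality holds, this cover is minimum, so every patrol in use is a closed walk of odd length in $Q^\circ$. Every node is visited by one of these patrols. Hence every component of $Q^\circ$ has an odd cycle.

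Conversely, suppose that every component $K$ has an odd cycle. Choose in each $K$ a connected spanning subgraph with exactly one cycle, which is odd. Altogether $n$ edges and loops are chosen. The vertices of the cover polyhedron are half-integral, a standard property of $0$–$1$ constraint matrices with at most two ones per column. Each chosen edge or loop thus has weight at least $1/2$ in some minimum cover. Averaging $n$ such covers gives a minimum cover $\mu$ with weight at least $1/(2n)$ on each of them.

Let $W_K$ be a closed walk that uses the chosen cycle of $K$ once and its other chosen edges twice. It visits all of $K$ and has odd length $\ell_K<2n$. Let $\mu(K)\le n$ be the total weight in $K$. For each edge or loop $e$ of $K$, put
$$r(e)=T\mu(e)/\mu(K)-(\text{number of uses of }e\text{ in }W_K).$$
As $T\ge4n^2$, these numbers are nonnegative. Their sum is the positive even number $T-\ell_K$.

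The Patroller selects $K$ with probability $\mu(K)/\hat\mu$, and then $e$ with probability $r(e)/(T-\ell_K)$. He inserts $T-\ell_K$ steps on $e$ into $W_K$. His expected number of steps on each $e$ is $T\mu(e)/\hat\mu$, which guarantees $1/\hat\mu$. ∎

For example, on a connected regular non-bipartite graph, equal edge weights give a minimum cover. So $V=2/n$ for all odd $T\ge4n^2$.

## 5 The Line Graph

We now place $k$ Patrollers on the line $L_n$, with nodes $1,\dots,n$.

**Theorem 7.** *For all $n\ge2$, $T\ge2$ and $k\ge1$, the value on $L_n$ is given by Table 1.*

| Case | Description | $V^{(k)}$ |
|---|---|---|
| 1 | $T$ even | $\min\{1,\ k/\lceil n/2\rceil\}$ |
| 2 | $T$ odd, $k\le n/2$ | $\min\{k/\lceil n/2\rceil,\ k(2T-1)/(nT)\}$ |
| 3 | $T$ odd, $k>n/2$, and either $T\ge5$ or $3k\ge2n$ | $\min\{1,\ k/n+(T-1)/(2T)\}$ |
| 4 | $T=3$, $k>n/2$, $3k\le2n-2$ | $k/n+1/3$ |
| 5 | $T=3$, $k>n/2$, $3k=2n-1$ | $1-1/(2n+2)$ |

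*Table 1: The value with $k$ Patrollers on the line.*

Cases 1 and 2 are due to ALP (their Theorem 13 and the paragraph after it). We prove the other three, writing $T=2q+1$.

### 5.1 The uniform attack

A *visit* is the presence of one Patroller at one node at one time in $\mathbb Z_T$. Each visit intercepts two attacks.

**Proposition 8.** *On any graph, if $T$ is odd, then $V^{(k)}\le k/n+(T-1)/(2T)$.*

**Proof.** At a node with $r$ visits, at most $\min\{2r,T\}\le r+q$ attacks are intercepted. There are $kT$ visits in all, so at most $kT+nq$ of the $nT$ attacks are intercepted. The Attacker chooses among them uniformly. ∎

### 5.2 Case 3

To attain this bound, neighboring Patrollers must share nodes and synchronize their visits. A *run* of length $r$ is a set of times $\{t,t+2,\dots,t+2(r-1)\}\subseteq\mathbb Z_T$. If $r\in\{q,q+1\}$, visits at these times intercept exactly $r+q$ attacks.

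**Lemma 9.** *Let $r_1,r_2,\ldots\in\{q,q+1\}$ have no two consecutive terms equal to $q$. If $T=3$, assume that all terms equal $q+1$. If $r_1+\dots+r_n\le kT$, then some $k$ patrols on $L_n$ intercept at least $r_i+q$ attacks at each node $i$.*

**Proof.** We work on the half-line $1,2,\dots$. Afterwards we replace each position $i$ by $\min\{i,n\}$, which preserves all visits to $L_n$.

Place $r_i$ tokens at node $i$. Call the node *heavy* if $r_i=q+1$ and *light* otherwise. Deal the first $kT$ tokens from left to right in hands of $T$, one hand to each Patroller. Each token will be one visit. Every hand has one of two forms.

* **Type I:** all tokens of a heavy node $i$, with $\alpha\ge0$ from $i-1$ and $\beta\ge0$ from $i+1$, where $\alpha+\beta=q$.
* **Type II:** all tokens of a light node $i$, with $\alpha\ge1$ from $i-1$ and $\beta\ge1$ from $i+1$, where $\alpha+\beta=q+1$. Both neighbors of $i$ are heavy.

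Indeed, a hand that contains a whole heavy node has only $q$ other tokens, and so is of type I. Any other hand has at most $q$ tokens from each node, so it meets at least three nodes. Its interior nodes are light, so it meets exactly three.

In the following patrols, exponents denote repetition. For type I, use
$$i,\ (i-1,\,i)^\alpha,\ (i+1,\,i)^\beta.$$
The visits to each node form a run, and the only pause is at $i$.

For type II with $\alpha\ge2$, use
$$i-1,\ (i-1,\,i)^{\alpha-1},\ (i+1,\,i)^\beta.$$
The visits to $i$ and to $i+1$ form runs. The pause is at $i-1$, which is visited at times $0,1,3,\dots,2\alpha-3$. These times form the run $1,3,\dots,T$ of length $q+1$, with a run of length $q+1-\alpha$ removed. If $\alpha=1$, then $\beta=q\ge2$, since type II occurs only when $T\ge5$. In that case use the mirror image, pausing at $i+1$.

A node is shared by at most two hands, and they are consecutive. Two hands share at most one node. We claim that they do not both pause there. A type I patrol pauses at an unshared node. If two type II hands share a node, the second has parameter $\alpha'=q+1-\beta=\alpha$. So both pause at their left ends or both at their right ends, which proves the claim.

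Now shift the patrols in time, one after another from left to right. At a node shared with the preceding patrol there are two possibilities. If both sets of visits are runs, place them end to end. Otherwise one is a run with a gap and the other is a run of exactly the gap's length, and we fill the gap. Each node $i\le n$ is then visited on a run of length $r_i$. ∎

**Proof of Case 3.** Put $\rho=\min\{kT/n,\ q+1\}$, so that $\rho\ge q+1/2$. For $U$ uniform on $[0,1)$, let
$$r_i=\lfloor i\rho+U\rfloor-\lfloor(i-1)\rho+U\rfloor.$$
Then $r_i\in\{q,q+1\}$ and $r_i+r_{i+1}\ge\lfloor2\rho\rfloor\ge2q+1$. If $T=3$, the hypothesis $3k\ge2n$ gives $\rho=q+1$. Since $n\rho$ is an integer, $r_1+\dots+r_n=n\rho\le kT$.

So Lemma 9 applies. Each $r_i$ has mean $\rho$, and the team guarantees
$$\frac{\rho+q}{T}=\min\Big\{1,\ \frac kn+\frac{T-1}{2T}\Big\}.$$
Proposition 8 gives the reverse inequality. ∎

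### 5.3 Cases 4 and 5 ($T=3$, $n/2<k<2n/3$)

Put $a=2k-n\ge1$ and $b=2n-3k\ge1$, so that $n=3a+2b$ and $k=2a+b$. Case 4 is $b\ge2$, and Case 5 is $b=1$.

A *marked tiling* divides $L_n$ into $a$ triples and $b$ pairs of consecutive nodes, and marks one node of each pair. On a triple $x,y,z$, the patrols $(x,x,y)$ and $(y,z,z)$ together intercept every attack. On a pair, a biased oscillation misses just one attack, at the marked node. So a marked tiling gives $k$ patrols that miss one attack at each marked node and no others.

A tiling is determined by integers $0\le s_1\le\dots\le s_b\le a$, where $s_j$ counts the triples to the left of the $j$th pair. That pair is $\{2j-1+3s_j,\ 2j+3s_j\}$.

**Lemma 10.** *If $b\ge2$, there is a random marked tiling in which every node is marked with probability $b/n$.*

**Proof.** Write $b$ as a sum of twos and threes. Form a sequence $h_1,\dots,h_{2b}$ by concatenating a block $(1,2,2,1)$ for each two and a block of six terms $3/2$ for each three. Then $h_{2j-1}+h_{2j}=3$ for all $j$. Also, the terms whose indices lie in any one residue class modulo $3$ sum to $b$.

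With indices restricted to $1,\dots,2b$, define
$$h_x^+=h_x+h_{x+3}+\cdots,\qquad h_x^-=h_x+h_{x-3}+\cdots,\qquad p_j=h^+_{2j-1}+h^+_{2j}.$$
Thus $h_x^++h_x^-=b+h_x$.

The sequence $p_j$ is decreasing. To see this, take a block followed by $2r$ further terms. Its values of $p_j$ are $2r+4,\ 2r+3$ or $2r+6,\ 2r+\frac92,\ 2r+3$, and the next block starts with the value $2r$.

We first specify each pair separately. For $x\in\{2j-1,2j\}$, the event that $s_j=s$ and the mark is at $x+3s$ is given probability
$$h_x^+/n\ \text{ if }s=0,\qquad h_x/n\ \text{ if }0<s<a,\qquad h_x^-/n\ \text{ if }s=a.$$
For each $j$, these probabilities sum to $(2b+3+3(a-1))/n=1$.

For $s<a$ we have $\Pr(s_j\le s)=(p_j+3s)/n$, which decreases in $j$. Generating all the $s_j$ as quantiles of one uniform random variable therefore gives $s_1\le\dots\le s_b$. We then draw each mark from its conditional distribution.

Finally, fix a node $i$ and add up the probabilities of marking it. Every $h_x$ with $x\equiv i\pmod 3$ is counted exactly once: under $s=0$ if $x\ge i$, under $s=a$ if $x\le i-3a$, and under $s=(i-x)/3$ otherwise. The total is $b/n$. ∎

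**Proof of Case 4.** Lemma 10 guarantees $1-b/(3n)=k/n+1/3$, which matches Proposition 8. ∎

**Proof of Case 5.** Here $n=3a+2$ and $k=2a+1$. Choose the position of the single pair, and its mark, uniformly. No node is marked with probability above $1/(2a+2)$, so
$$V^{(k)}\ge1-\frac1{6(a+1)}=1-\frac1{2n+2}.$$

Let the Attacker choose uniformly among the $6(a+1)$ attacks on the pairs $\{3s+1,3s+2\}$, for $0\le s\le a$. A patrol of period $3$ stays within one edge of the line, so it meets at most one of these pairs. As $k<2(a+1)$, some pair is met by at most one Patroller and receives at most three visits. Protecting it fully requires four. So at least one of the attacks succeeds. ∎

This completes the proof of Theorem 7.

As an example, take $n=7$, $T=3$ and $k=4$. Lemma 10 uses the tilings $12|34|567$, $12|345|67$ and $123|45|67$ with probabilities $3/7$, $1/7$ and $3/7$. The value is $19/21$. For $k\ge5$ it is $1$. These figures correct the values $6/7$ for $k=4$ and $20/21$ for $k=6$ stated in Section 6 of ALP. The difference arises because two Patrollers can fully protect three nodes.

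## 6 Multiple Patrollers on General Graphs

A *packing* is a family of disjoint sets, each an edge or a single node. Attach a pendant edge to each node, to represent the singleton there. Packings are then just the matchings of the enlarged graph. We use the standard fact that a fractional matching of a bipartite graph is the mean of a random matching.

**Lemma 11.** *Suppose a random packing has expected size at most the integer $k$. Then there is a random packing of size always at most $k$ in which each edge and singleton occurs with the same probability.*

**Proof.** Among distributions with these probabilities, take one minimizing the expected squared size. Suppose two matchings in its support differ in size by at least two. Their symmetric difference has a path component with one more edge from the larger matching. Exchanging along this path, on equal probability masses of the two, preserves all edge probabilities and lowers the expected squared size. So sizes in the support differ by at most one, and none can exceed $k$. ∎

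### 6.1 Even periods $T$

For $S\subseteq N$, let $\partial S=\Gamma(S)\setminus S$. Let $o(S)$ be the number of components of odd order in the subgraph induced by $S$. Define
$$v=\min\left\{1,\ \min_{S\subseteq N}\frac{2k+|S|-o(S)}{n+|S|-|\partial S|}\right\}.\tag{5}$$

We use the Gallai–Edmonds theorem in the following form (Diestel, 2017, Theorem 2.2.3). Every graph has a node set $A$ with two properties:

* The nodes of $A$ can be matched into distinct components of $Q-A$.
* Each component of $Q-A$ has a perfect matching after deletion of any one of its nodes.

**Theorem 12.** *For every graph and every $k$, if $T$ is even, then $V^{(k)}=v$. If $T$ is odd, then $\big(1-\frac1{2T}\big)v\le V^{(k)}\le v$.*

**Proof.** *Upper bound.* Fix $S$ and an attack time. Give weight $2$ to the nodes of $S$, weight $0$ to those of $\partial S$ and weight $1$ to the rest. The total is $n+|S|-|\partial S|>0$.

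The nodes protected at this time form the union of a packing of size at most $k$. Each member weighs at most $2$, except that an edge inside $S$ weighs $4$. There are at most $(|S|-o(S))/2$ such edges, so the protected weight is at most $2k+|S|-o(S)$. Attacking in proportion to the weights gives $V^{(k)}\le v$.

*Lower bound.* We construct a random packing of expected size at most $k$ that covers every node with probability $v$. Take $A$ as above. For each component $B$ of $Q-A$, put
$$d_B=\max\{0,\ 1-(1-v)|B|\}\le v.$$
Consider the flow network in which each node of $A$ can send a total of $v$ to adjacent components, and $B$ can absorb $d_B$. By the max-flow min-cut theorem, the demand left unmet by a maximum flow is
$$\sigma_0=\sum_{B\in\mathcal F}d_B-v|\partial S|$$
for some family $\mathcal F$ of components with union $S$. We may assume that $d_B>0$ throughout $\mathcal F$. All components have odd order, so
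$$\sigma_0=o(S)-(1-v)|S|-v|\partial S|\le2k-nv,\tag{6}$$
where the inequality is (5).

Now raise every component's capacity to $v$ and continue augmenting. No component's inflow decreases. Since $A$ can be matched into distinct components, the final flow sends exactly $v$ from each node of $A$. Its inflows $\varphi_B\le v$ satisfy
$$\sigma:=\sum_B\max\{0,\ d_B-\varphi_B\}\le\sigma_0.$$

This flow is a fractional matching between $A$ and the components. Realize it as a random matching, represented by edges of $Q$. It covers each node of $A$ with probability $v$ and enters $B$ with probability $\varphi_B$.

If it enters $B$, add a perfect matching of the remaining nodes of $B$. If not, then with probability $g_B$ add a perfect matching of $B$ minus a uniformly random node. As $g_B$ goes from $0$ to $1$, the probability of covering a given node of $B$ goes from $\varphi_B\le v$ to $1-(1-\varphi_B)/|B|$. Choose $g_B$ to make this probability
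$$\min\{v,\ 1-(1-\varphi_B)/|B|\}.$$
The shortfall from $v$, summed over the nodes of $B$, is then $\max\{0,d_B-\varphi_B\}$.

The matching therefore has $(nv-\sigma)/2$ edges on average. Add uncovered nodes as singletons, with the probabilities needed to bring every node up to $v$. The resulting packing has expected size $(nv+\sigma)/2$, which is at most $k$ by (6).

Apply Lemma 11 and assign a Patroller to each member of the packing. He stays at a singleton or oscillates on an edge. For even $T$ this guarantees $v$. For odd $T$, choosing the two biased oscillations on an edge equiprobably guarantees $\big(1-\frac1{2T}\big)v$. ∎

The proof shows that only unions of components of $Q-A$ are needed in (5). For example, join a central node to one node in each of three disjoint triangles, and take $k=5$ and $T$ even. Here $k/\hat\mu=1$. But $A$ can be taken to be the center, the minimum in (5) occurs at the union of the triangles, and $V^{(5)}=8/9$.

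### 6.2 Odd periods $T$

On bipartite graphs, Theorem 4 extends to teams as long as the value is not too close to $1$.

**Proposition 13.** *If $Q$ is bipartite, $T$ is odd and $kV\le1-1/T$, then*
$$V^{(k)}=kV=\frac{k(2T-1)}{nT+\delta}.$$

**Proof.** As ALP observed, $V^{(k)}\le kV$. For the converse, multiply the Patroller's probabilities in Theorem 4(c) by $k$. This gives weights of total $k$ on stationary patrols and biased oscillations. The *coverage* of a node is the weighted sum of the fractions of its attacks that these patrols intercept. It is at least $kV$ at every node.

If the coverage of $i$ exceeds $kV$, reduce the weight of a patrol that visits $i$. If that patrol also visits $j\neq i$, restore the coverage of $j$ by adding weight to the stationary patrol at $j$. This does not increase the total weight. Repeating, we make every coverage exactly $kV$.

The patrols visiting any one node now have total weight at most $kV/(1-1/T)\le1$. They thus define a fractional matching of the enlarged graph, which is bipartite. Realize it as a random packing and apply Lemma 11. On each chosen edge, select one of the two biased oscillations in proportion to their weights. The patrols are disjoint, so the team guarantees $kV$. ∎

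Full protection is much harder to decide.

**Theorem 14.** *For each fixed odd $T\ge3$, it is NP-complete to decide from $Q$ and $k$ whether $V^{(k)}=1$. For $T=3$, this remains true on bipartite graphs.*

**Proof.** The value is $1$ exactly when some $k$ patrols intercept every attack. This is automatic for $k\ge n$, so the problem is in NP. Write $T=2q+1$. A fully protected node needs at least $q+1$ visits. If it has exactly $q+1$, they occur at distinct times and form a run.

For each fixed $T\ge3$, it is NP-complete to decide whether the nodes of a graph $G$ can be covered by disjoint cycles of length $T$ (Kirkpatrick and Hell, 1983). Given $G$ with $rT$ nodes, form $Q$ by attaching a leaf $u'$ to each node $u$. Put $k=rT+r$.

Suppose that the cycles exist. Send one Patroller around each of the $r$ cycles. On each edge $uu'$, place a biased oscillation that pauses at $u'$. It misses one attack at $u$, and we shift it in time so that the Patroller on the cycle intercepts that attack. Thus $V^{(k)}=1$.

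Conversely, suppose that $k$ patrols intercept every attack. There are $kT=2rT(q+1)$ visits and $2rT$ nodes. Each node therefore has exactly $q+1$ visits, and no two Patrollers ever coincide.

Fix a leaf $u'$, and shift time so that it is occupied exactly at $0,2,\dots,2q$. Its occupant at time $0$ must be at $u$ at time $1$. He is alone there, so he is also its occupant at time $2$, and so on. Hence one Patroller stays on $uu'$ throughout and makes $q$ visits to $u$. This accounts for $rT$ Patrollers. The other $r$ together visit each node of $G$ exactly once and visit none of the added leaves. Their patrols are the required cycles.

For $T=3$, let $Q$ be bipartite with $3r$ nodes, and put $k=2r$. If every attack is intercepted, each node has exactly two visits. Each patrol then has the form $(i,i,j)$ with $i\ne j$, up to a time shift, and no other patrol visits $i$. Each of the remaining $r$ nodes plays the role of $j$ in exactly two patrols. This partitions the nodes into three-node paths.

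Conversely, such a partition gives $V^{(k)}=1$, as in Section 5.3. Deciding whether a bipartite graph has such a partition is NP-complete (Monnot and Toulouse, 2007). ∎

## 7 Conclusions

For attacks of duration two, the game is now solved for one Patroller on every graph and for every period. With any number of Patrollers, it is solved on every graph for even periods, and on the line for all periods.

For one Patroller and odd $T$, our solution is algorithmic when the core has an odd cycle of length at most $T$ and Theorem 6 does not supply the value. We do not give a closed formula there. Two further questions remain open: the value for large teams on trees with odd periods, and the periodic game on the line with longer attacks.
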